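\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\pistar}{\pi^\star}
\newcommand{\gb}{\overline{\gamma}}
\newcommand{\tmix}{\tau_{\mathrm{unif}}}
\newcommand{\tstar}{\tau^\star}
\newcommand{\nrand}{n^\star_{\mathrm{rand}}}
\newcommand{\spn}[1]{\left\Vert #1\right\Vert_{\mathrm{span}}}
\newcommand{\infn}[1]{\left\Vert #1\right\Vert_{\infty}}

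\title{The Exact Span-Based Sample Complexity of Average Reward MDPs:\\ A Factor of $3/2$ for Not Assuming Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples per state-action pair are needed to learn an $\eps$-optimal deterministic policy in a weakly communicating average-reward Markov decision process (MDP) with $S$ states, $A$ actions and optimal bias span at most $H$. The answer was known up to a constant factor. We determine it up to a factor $1+o(1)$, for large $H$ and small $\eps$. At fixed confidence and for $A\le S^2$, there is a sharp threshold at $\frac32 H\log(SA)/\eps^2$. If the diameter or the mixing time of an optimal policy is $O(H)$, the threshold drops to $H\log(SA)/\eps^2$. Assuming only a span bound therefore costs exactly $50\%$ more samples.

Both statements are cases of one formula, which covers every joint scaling of $S$, $A$ and the failure probability and has four phases. Our lower bound uses many weakly linked blocks, in one of which the optimal actions look misleadingly poor. The reduction to a discounted MDP attains this bound. To show this, we prove sharp inequalities for the total variance of the bias and for the part of it that one state-action pair can carry.
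\end{abstract}

\section{Introduction}

A basic question in average-reward reinforcement learning is how many calls to a simulator are needed to find a near-optimal policy. Consider a weakly communicating Markov decision process (MDP) with $S$ states and $A$ actions, and suppose that we observe $n$ independent transitions from each state-action pair. Zurek and Chen \cite{ZC23} showed that $n=\widetilde O(H/\eps^2)$ suffices for an $\eps$-optimal policy, where $H$ bounds the span of the optimal bias. Their result assumes no bound on the mixing time or the diameter, yet it matches lower bounds proved under such assumptions. They later sharpened it to $n=\Theta(H\log(SA/\delta)/\eps^2)$ for failure probability $\delta$ \cite{ZC26}.

Two questions remain in this model. How far can the constant be lowered? And does it cost anything to give up the mixing and diameter assumptions? We answer both. For fixed $\delta$ and $A\le S^2$, the number of samples per pair needed to learn an $\eps$-optimal deterministic policy is
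\[
\Big(\frac32+o(1)\Big)\frac{H\log(SA)}{\eps^2}.
\]
If the diameter or the mixing time of an optimal policy is $O(H)$, it is
\[
\big(1+o(1)\big)\frac{H\log(SA)}{\eps^2}.
\]
The thresholds are sharp: the best worst-case success probability tends to $0$ below them and to $1$ above them. Theorems \ref{thm:span} and \ref{thm:mix} give the threshold for every joint scaling of $S$, $A$ and $\delta$. In the span class it changes form at $A=(S/\delta)^2$, at $\delta=(SA)^{-1/2}$ and at $\delta=(SA)^{-2}$.

The matching algorithm is the discounted reduction analyzed in \cite{ZC23}, with a longer horizon and no reward perturbation. Thus no other way of turning the same data into a deterministic policy can save even a fixed percentage of the samples in the worst case.

We also consider randomized output policies. At fixed confidence they change neither the threshold under mixing nor the threshold $\frac32$ for long-horizon discounted MDPs (Theorem \ref{thm:disc}). For the average-reward span class we show only that their constant lies between $\frac54$ and $\frac32$ (Proposition \ref{prop:rand}). This is enough to preserve the separation from the mixing class.

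\subsection{Related Work}

\subsubsection*{Average-reward MDPs}

Table \ref{tab:related} lists the closest results. The reduction to a discounted MDP is due to Jin and Sidford \cite{JS21} and, in its span-based form, to Wang, Wang and Yang \cite{WWY22}. The optimal polynomial rate was obtained in \cite{WBG24} under uniform mixing and in \cite{ZC23} under a span bound, in both cases using the algorithm of \cite{Li20}. Later work removed the reward perturbation \cite{ZC24} and the need to know $H$ \cite{ZC25}.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
Bound & Samples per pair & Reference & Class\\ \hline\hline
Upper & $\widetilde O(\tmix/\eps^2)$ & \cite{WBG24} & uniform mixing\\ \hline
Upper & $\widetilde O(H/\eps^2)$ & \cite{ZC23} & span\\ \hline
Upper & $802^2\,H\log(8SA/\delta)/\eps^2$ & \cite{ZC26} & span\\ \hline\hline
Lower & $\widetilde\Omega(\tmix/\eps^2)$ & \cite{JS21} & uniform mixing\\ \hline
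Lower & $\Omega(D\log(1/\delta)/\eps^2)$ & \cite{WWY22} & diameter\\ \hline
Lower & $\Omega(D\log(SA/\delta)/\eps^2)$ & \cite{ZC26} & diameter\\ \hline\hline
Both & $(\frac32+o(1))H\log(SA)/\eps^2$ & Theorem \ref{thm:span} & span\\ \hline
Both & $(1+o(1))H\log(SA)/\eps^2$ & Theorem \ref{thm:mix} & span, $\min\{D,\tstar\}=O(H)$\\ \hline
\end{tabular}
\caption{\textbf{Sample complexity bounds for average-reward MDPs.} Here $D$ is the diameter, $\tmix$ bounds the mixing times of all policies, and $\tstar$ is the mixing time of an optimal policy. The last two rows are stated for fixed $\delta$ and $A\le S^2$.}
\label{tab:related}
\end{table}

The best previous bounds are those of \cite{ZC26}, which match up to a large constant. They are non-asymptotic, and the lower bound allows unequal sample sizes across pairs. Our exact results are asymptotic and concern equal sample sizes, as in \cite{ZC23}. The hard instances of \cite{JS21,WWY22,ZC26} have mixing time or diameter comparable to their span. By Theorem \ref{thm:mix}, no such family can yield the constant $\frac32$.

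\subsubsection*{Techniques}

Our instances are assembled from two familiar parts, slowly switching pairs of states and routing trees \cite{JOA10,WWY22}. Finding the best action in one tree is analogous to decoding orthogonal signals, whose error exponent is classical \cite{Gal68}. Thresholds of a similar shape occur in support recovery \cite{BNST18}. The upper bound uses the absorbing MDPs of \cite{AKY20} and the total-variance argument of \cite{Sob82,AMK13}, which \cite{ZC23} connected to the span. Our bound on the variance of a single pair is a discrete analogue of Tanaka's formula for local time. Lemma \ref{lem:two} is in the spirit of Maurey's empirical method \cite{Pis81}.

\subsection{Our Approach}

A learner prefers a bad policy when that policy looks better than it is, or when the optimal policy looks worse than it is. There are many bad policies, so the first kind of error produces a factor $\log(SA)$. If the MDP is well connected, the second kind is a single random variable, which is negligible at fixed confidence. A span bound, however, allows many almost disconnected blocks, each with its own copy of the optimal behavior. In some block that copy will look unusually poor. Our lower bound balances the number of blocks against the number of competing actions in each. The worst case has about $(SA)^{1/3}$ blocks.

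The upper bound must show that no MDP is harder than this. We reduce the loss of the learned policy to a linear function of the sampling noise and control it with two inequalities. Under a near-optimal policy, the average one-step variance of the bias is at most about $H/2$, and no single state-action pair contributes more than about $H/4$ to it. These two numbers determine all of our thresholds.

\section{Problem Setup}

An MDP $(\cS,\cA,P,r)$ has $S\ge2$ states, $A\ge2$ actions, an unknown transition kernel $P$ and known rewards $r\in[0,1]$. We write $P_i$ for the next-state distribution of the pair $i=(s,a)$. For $f\in\R^\cS$, the vectors $Pf$ and $\Var_P[f]$ list the mean and variance of $f$ under each $P_i$, and $\spn f=\max f-\min f$. A function of the state is also viewed as a function of the pair. All policies are stationary. The gain of $\pi$ is $\rho^\pi$, its $\gamma$-discounted value is $V^\pi_\gamma$, and the optimal value is $V^\star_\gamma$.

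In a weakly communicating MDP the optimal gain $\rho^\star$ is a constant, and the equation
\begin{equation}\label{eq:bellman}
\rho^\star+h(s)=\max_a\{r(s,a)+P_{sa}h\},\qquad s\in\cS,
\end{equation}
has a solution $h$ \cite{Put94}. Let $\cM(H)$ be the class of weakly communicating MDPs that have a solution with $\spn h\le H$, where $H\ge1$. In our hard instances $h$ is unique up to a shift, so the results do not depend on which solution is called the optimal bias.

The diameter $D$ is the largest, over pairs of states, of the least expected time needed to reach one from the other. The mixing time of $\pi$ is the first $t\ge1$ at which every row of $P_\pi^t$ is within $\ell_1$ distance $\frac12$ of its unique stationary distribution. It is infinite if there is no such $t$. As in \cite{ZC23}, $\tmix$ is the largest mixing time of a deterministic policy, and $\tstar$ is the smallest mixing time of a deterministic policy that is greedy for $h$. Let $\cM(H,T)$ consist of the MDPs in $\cM(H)$ with $\min\{D,\tstar\}\le T$.

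An algorithm receives $n$ independent samples from every $P_i$. It may use internal randomness and may know all parameters of the class. A policy $\pi$ is $\eps$-optimal if $\rho^\pi(s)\ge\rho^\star-\eps$ for all $s$. For a class $\cM$, let $n^\star(\cM)$ be the least $n$ for which some algorithm returns an $\eps$-optimal \emph{deterministic} policy with probability at least $1-\delta$ on every MDP in $\cM$. Define $\nrand(\cM)\le n^\star(\cM)$ in the same way, allowing randomized policies.

Asymptotic statements refer to any sequence of parameters in which $\delta$ is bounded away from $1$ and
\begin{equation}\label{eq:regime}
L:=\log\frac{SA}{\delta}\to\infty,\qquad \frac{H}{\log S}\to\infty,\qquad \eps\log H\to0 .
\end{equation}
This includes $SA\to\infty$ with $\delta$ fixed, as well as $\delta\to0$ with $S$ and $A$ fixed.

\section{Main Results}

For $B\in\{1,S\}$, put $L_0=\log(B/\delta)$, $L_1=\log(SA/\delta)$ and $L_2=\log(S^2A^2/\delta)$, and define
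\begin{equation}\label{eq:Lambda}
\Lambda_B=\max\Big\{(\sqrt x+\sqrt y)^2:\ x,y\ge0,\ \ 2x+ky\le L_k\ \text{ for }k=0,1,2\Big\}.
\end{equation}
Table \ref{tab:phases} gives the solution. To check it, note that a feasible point is optimal exactly when $2\sqrt{x/y}$ lies in the convex hull of the indices $k$ of its tight constraints. We always have $L\le\Lambda_1\le\Lambda_S\le\frac32L$.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
Phase & Range & Maximizer $(x,y)$ & $\Lambda_S$\\ \hline\hline
I & $A\ge(S/\delta)^2$ & $(\frac12\log\frac S\delta,\ \log A)$ & $\big(\sqrt{\log A}+\sqrt{\frac12\log\frac S\delta}\,\big)^2$\\ \hline
II & $A\le(S/\delta)^2$, $\delta\ge(SA)^{-1/2}$ & $(\frac16L,\ \frac23L)$ & $\frac32\log\frac{SA}\delta$\\ \hline
III & $(SA)^{-2}\le\delta\le(SA)^{-1/2}$ & $(\frac12\log\frac1\delta,\ \log SA)$ & $\big(\sqrt{\log SA}+\sqrt{\frac12\log\frac1\delta}\,\big)^2$\\ \hline
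IV & $\delta\le(SA)^{-2}$ & $(\frac14L_2,\ \frac14L_2)$ & $\log\frac{S^2A^2}\delta$\\ \hline
\end{tabular}
\caption{\textbf{The four phases of $\Lambda_S$.} For $\Lambda_1$, row III applies whenever $\delta\ge(SA)^{-2}$, and row IV applies otherwise.}
\label{tab:phases}
\end{table}

\begin{thm}[Exact Sample Complexity under a Span Bound]\label{thm:span}
Under \eqref{eq:regime},
\[
n^\star(\cM(H))=(1+o(1))\,\Lambda_S\frac{H}{\eps^2}.
\]
\end{thm}

For fixed $\delta\in(0,1)$, the leading term does not depend on $\delta$, which is why the threshold is sharp. The lower bound uses communicating MDPs. It holds even if the policy only has to be $\eps$-optimal from one given initial state.

\begin{thm}[Exact Sample Complexity under Mixing or Bounded Diameter]\label{thm:mix}
There is an absolute constant $C_0$ such that, under \eqref{eq:regime}, if $T\ge C_0H$ and $T\eps\log(H/\eps)=o(H)$, then
\[
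n^\star(\cM(H,T))=(1+o(1))\,\Lambda_1\frac{H}{\eps^2}.
\]
The same formula holds for the subclass in which both $D\le T$ and $\tmix\le T$. If $\delta\ge(SA)^{-2}$, it also holds for $\nrand$.
\end{thm}

So rapid mixing of one optimal policy is worth as much as rapid mixing of all policies together with a diameter bound. At fixed confidence and for $A\le S^2$, each of these assumptions saves one third of the samples. For $\delta\le(SA)^{-1/2}$ they save nothing.

Both thresholds are attained by Algorithm \ref{alg:main}, for which we have a non-asymptotic guarantee.

\begin{algorithm}[H]
\caption{Discounted Empirical Planning}\label{alg:main}
\begin{algorithmic}[1]
\Require $n$ samples from each state-action pair, discount factor $\gb$
\State Let $\Phat_i$ be the empirical distribution of the samples from pair $i$
\State \Return any deterministic optimal policy $\pihat$ of the discounted MDP $(\Phat,r,\gb)$
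\end{algorithmic}
\end{algorithm}

\begin{thm}[Finite-Sample Guarantee]\label{thm:upper}
Let $g=1-\gb$, and suppose that $\theta:=\log(8SAn^2/\delta)/(gn)\le1/144$. There is an absolute constant $C$ such that, for every MDP in $\cM(H)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
\infn{\rho^\star-\rho^{\pihat}}\le\bigg(1+C\sqrt\theta+C\sqrt{\frac{\log(2L)}{L}}\bigg)\sqrt{\frac{H\Lambda_S}{n}}+CgH .
\end{equation}
On the same event, for every $\gamma\in[\gb,1)$, the loss $(1-\gamma)\|V^\star_\gamma-V_\gamma^{\pihat}\|_\infty$ satisfies this bound with $C(1-\gamma)/g$ added inside the parentheses. For an MDP in $\cM(H,T)$ with $T\ge H$, \eqref{eq:upper} holds with $\Lambda_1$ in place of $\Lambda_S$ and $CgT$ in place of $CgH$.
\end{thm}

The last two results concern randomized policies in the span class.

\begin{thm}[Exact Sample Complexity of Long-Horizon Discounted MDPs]\label{thm:disc}
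Assume \eqref{eq:regime}, $\delta\ge(SA)^{-2}$ and $(1-\gamma)H=o(\eps)$. Over $\cM(H)$, the least $n$ for which one can find $\pi$ with $\infn{V^\star_\gamma-V^\pi_\gamma}\le\eps/(1-\gamma)$, with probability at least $1-\delta$, is $(1+o(1))\Lambda_SH/\eps^2$. This holds whether or not $\pi$ may be randomized.
\end{thm}

The accuracy $\eps/(1-\gamma)$ here is much larger than $H$. We do not determine the constant for accuracies at most $H$, which is the range of \cite[Theorem 1]{ZC23}.

\begin{prop}\label{prop:rand}
Under \eqref{eq:regime}, if $\delta$ is fixed and $A\le S^9$, then
\[
\nrand(\cM(H))\ge\Big(\frac54-o(1)\Big)\frac{H\log(SA)}{\eps^2}.
\]
\end{prop}

\section{Outline of Analysis}

This section explains \eqref{eq:Lambda} informally. Consider a chain that switches with probability $1/(2H)$ between a state with reward $0$ and a state with reward $1$. Its bias has span $H$. Each state has mass $\frac12$ and one-step bias variance about $H/2$. The error in the estimated gain is the average of two independent errors, one from each state. Each exceeds $\sqrt{Hx/n}$ with probability about $e^{-x}$.

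Now take $J$ copies of this chain, and hide each of its two actions among $M\approx SA/J$ slightly worse ones. In some copy both good actions are underestimated at level $x=\frac12\log J$. In that copy, as in a typical one, the best-looking bad actions are overestimated at level $y=\log M$. The learner is misled when the gap is below $\sqrt{H/n}\,(\sqrt x+\sqrt y)$. Since $2x+y=\log SA$, the largest value of $(\sqrt x+\sqrt y)^2$ is $\frac32\log SA$. The other constraints in \eqref{eq:Lambda} come from $J\le S$ and $J\ge1$. To make the MDP communicating, we link the copies by very rare transitions that only good actions can take. A policy then cannot escape from the copy in which it is wrong.

For the upper bound, let $\mu$ be a stationary distribution of $\pihat$. Lemma \ref{lem:linear} bounds the loss by $\mu(\xi)+\mu(\ell)$ plus smaller terms. Here $\xi=(\Phat-P)h$, and $\ell(s)$ is the first-order underestimate of the optimal policy's gain from $s$. Both terms are averaged over the same $\mu$, so we can control them jointly. We take union bounds over states, over single pairs, and over distributions on two pairs. With the variance bounds of Lemma \ref{lem:var}, these give the constraints $k=0,1,2$. Under mixing or bounded diameter, $\ell(s)$ can be replaced by its value at one fixed state, so $B$ drops from $S$ to $1$.

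\section{Proofs}

Below, $C$ denotes an absolute constant that may change from line to line. Fix a solution $h$ of \eqref{eq:bellman} with values in $[0,H]$. Fix a deterministic policy $\pistar$ that is greedy for $h$ and, if $\tstar<\infty$, has mixing time $\tstar$. On state-action pairs define
\[
\Delta=\rho^\star+h-r-Ph\ge0,\qquad \sigma^2=\Var_P[h],\qquad \xi=(\Phat-P)h .
\]
For a vector $c$ indexed by pairs, write $c(f)=\sum_ic(i)f(i)$ and $\Psi(c)=\sum_ic(i)^2\sigma^2(i)$.

We use Bernstein's inequality in the following form \cite[Section 2.8]{BLM13}. A sum of independent centered variables, each at most $m$ in absolute value and with total variance $V$, exceeds $\sqrt{2Vz}+mz/3$ with probability at most $e^{-z}$. In particular, for a fixed $c$ with entries in $[-1,1]$, with probability at least $1-e^{-z}$,
\begin{equation}\label{eq:bern}
c(\xi)\le\sqrt{2z\Psi(c)/n}+Hz/n .
\end{equation}

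Call a distribution $d$ on pairs \emph{$g$-balanced} if $|d(Pf-f)|\le g\spn f$ for all $f\in\R^\cS$. This property is preserved by mixtures. Stationary state-action distributions are $0$-balanced. The normalized $\gamma$-discounted occupancy measure $d$ of any policy from a state $s$ is $(1-\gamma)$-balanced, because $d(Pf-f)=(1-\gamma)(d(Pf)-f(s))$. Every $g$-balanced $d$ satisfies
\begin{equation}\label{eq:loss}
|\rho^\star-d(r)-d(\Delta)|\le gH .
\end{equation}

\subsection{Technical Lemmas}

We begin with the two variance inequalities. The two-state chain of Section 4 shows that the constant $\frac14$ cannot be improved in either.

\begin{lem}\label{lem:var}
Let $d$ be $g$-balanced. For every $f\in\R^\cS$,
\begin{equation}\label{eq:totalvar}
d(\Var_P[f])\le g\spn f^2+2\spn f\,d\big((f-Pf)_+\big).
\end{equation}
Moreover, with $v(d):=H\big(\frac14+d(\Delta)+3gH\big)$,
\[
d(\sigma^2)\le2v(d)\qquad\text{and}\qquad \Psi(d)\le\max_id(i)\sigma^2(i)\le v(d).
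\]
\end{lem}

\begin{proof}
Shift $f$ so that $\min f=0$. Then $\Var_P[f]=P(f^2)-(Pf)^2\le P(f^2)-f^2+2f(f-Pf)$. Averaging over $d$ gives \eqref{eq:totalvar}.

Let $u=h-Ph=r-\rho^\star+\Delta$, so that $|d(u)|\le gH$. Since $r,\rho^\star\in[0,1]$, we have $u_+\le(1-\rho^\star)r+\Delta$. Also $d(r)\le\rho^\star+gH$ by \eqref{eq:loss}. Hence
\[
d(u_+)\le\tfrac14+d(\Delta)+gH,\qquad d(u_-)\le\tfrac14+d(\Delta)+2gH .
\]
Now \eqref{eq:totalvar} with $f=h$ gives $d(\sigma^2)\le2v(d)$.

Fix $i=(s,a)$, and let $\phi=(h-h(s))_+$ and $\psi=(h(s)-h)_+$. By Jensen's inequality, $P\phi\ge(Ph-h(s))_+\ge\phi-u_+$. So $P\phi-\phi+u_+$ is nonnegative at every pair. At $i$ it is at least $P_i\phi$, because $\phi(s)=0$. Therefore
\[
d(i)P_i\phi\le d(P\phi-\phi)+d(u_+)\le v(d)/H .
\]
The same argument with $u_-$ gives $d(i)P_i\psi\le v(d)/H$. Finally,
\[
\sigma^2(i)\le P_i(\phi^2+\psi^2)\le(H-h(s))P_i\phi+h(s)P_i\psi ,
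\]
so $d(i)\sigma^2(i)\le v(d)$.
\end{proof}

Let $K=2\lceil L\rceil$. Let $\cN_1$ be the set of point masses $e_i$ on pairs. Let $\cN_2$ be the set of distributions on at most two pairs whose entries are multiples of $1/K$. Then $|\cN_1|=SA$ and $|\cN_2|\le K(SA)^2$.

\begin{lem}\label{lem:two}
Let $\mu$ be $g$-balanced and let $k\in\{1,2\}$. There is a random $\nu\in\cN_k$ with $\E\nu=\mu$ and
\[
\E\Psi(\nu)\le\frac2k\Big(1+\frac2K\Big)v(\mu).
\]
\end{lem}

\begin{proof}
Write $v=v(\mu)$. For $k=1$, take $\nu=e_i$ with $i\sim\mu$. Then $\E\Psi(\nu)=\mu(\sigma^2)\le2v$.

Let $k=2$. The distributions with all entries at most $\frac12$ form a polytope whose vertices are uniform on two pairs. If $\mu$ lies in this polytope, write it as a mixture of vertices. Then $\E\Psi(\nu)=\mu(\sigma^2)/2\le v$.

Otherwise $\mu=(1-m)e_i+m\mu'$, where $m<\frac12$ and $\mu'$ is a distribution with $\mu'(i)=0$. Draw $j\sim\mu'$. Independently, round $m$ to an adjacent multiple $\widetilde m$ of $1/K$ with $\E\widetilde m=m$. The variance of $\widetilde m$ is at most $m/K$. Set $\nu=(1-\widetilde m)e_i+\widetilde me_j$. Put $v_1=(1-m)\sigma^2(i)$ and $v_2=m\mu'(\sigma^2)$. Lemma \ref{lem:var} gives $v_1\le v$ and $v_1+v_2\le2v$. Thus
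\begin{align*}
\E\Psi(\nu)&\le(1-m)v_1+mv_2+\frac mK\big(\sigma^2(i)+\mu'(\sigma^2)\big)\\
&\le(1-2m)v_1+m(v_1+v_2)+\frac{v_1+v_2}{K}\le v+\frac{2v}K .\qedhere
\end{align*}
\end{proof}

In the next two lemmas, $g=1-\gb$, and we assume $\theta\le1/144$ and $gH\le1$. Put
\[
L'=\log(8SA/\delta),\qquad \iota=\log(8SAn^2/\delta),\qquad \alpha=\sqrt{HL'/n}.
\]
Then $1/n\le\alpha^2\le gH\theta\le1/144$. Let $\Vhat$ be the optimal value of $(\Phat,r,\gb)$. Let $d_s$ be the $\gb$-discounted occupancy measure of $\pistar$ from $s$ under the true kernel. Define
\[
U=\Vhat-h-\rho^\star/g,\qquad \ell(s)=-d_s(\xi).
\]

\begin{lem}\label{lem:linear}
With probability at least $1-\delta/2$, the following hold. For every state $s$,
\begin{equation}\label{eq:Ulow}
-gU(s)\le\ell(s)+C(\alpha\sqrt\theta+gH).
\end{equation}
For every $g'\in[0,g]$ and every $g'$-balanced $\mu$ supported on the pairs $(s,\pihat(s))$, we have $\mu(\Delta)\le C(\alpha+gH)$ and
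\begin{equation}\label{eq:gap}
\mu(\Delta)\le\mu(\xi)-g\mu(U)+C\big(\alpha\sqrt\theta+\alpha g'/g+gH\big).
\end{equation}
\end{lem}

\begin{proof}
Let $\zeta=(\Phat-P)U$. We claim that, with probability at least $1-\delta/2$, at every pair,
\begin{equation}\label{eq:events}
|\xi|\le\sqrt{\frac{2L'\sigma^2}{n}}+\alpha^2,\qquad
|\zeta|\le\sqrt{\frac{2\iota\Var_P[U]}{n}}+\frac{\iota\infn U}{n}+\frac3n .
\end{equation}
By \eqref{eq:bern}, the first bound fails with probability at most $\delta/4$.

For the second we follow \cite{AKY20}. Let $\Vhat^{s,z}$ be the fixed point of the operator that outputs $z$ at state $s$ and applies the empirical Bellman update elsewhere. It does not depend on the samples drawn at $s$. By contraction, it is $1$-Lipschitz in $z$ and equals $\Vhat$ when $z=\Vhat(s)$. The interval $[0,1/g]$ contains at most $n^2$ multiples of $1/n$. Apply Bernstein's inequality to $\pm(\Phat_{sa}-P_{sa})f$ with $f=\Vhat^{s,z}-h-\rho^\star/g$, for every pair $(s,a)$ and every such multiple $z$, at confidence $1-e^{-\iota}$. The total failure probability is at most $\delta/4$. For each $s$, one of these functions has $\infn{f-U}\le1/n$. Replacing it by $U$ costs at most $3/n$, since $\iota/n\le1/144$. This proves \eqref{eq:events}.

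The empirical Bellman equation can be written as
\begin{equation}\label{eq:Ueq}
U\ge-\Delta+\xi-g\Phat h+\gb\zeta+\gb PU,
\end{equation}
with equality on the pairs of $\pihat$. Consider all $g$-balanced distributions $d$ that are supported on the pairs of $\pistar$ or on the pairs of $\pihat$. Let $X$ and $Z$ be the suprema of $d(|\xi|)$ and $d(|\zeta|)$ over them, and let $Y=X+Z+gH$. Iterate \eqref{eq:Ueq} along $\pistar$, where $\Delta=0$, and along $\pihat$. This gives
\begin{equation}\label{eq:sandwich}
-\ell(s)-gH-Z\le gU(s)\le X+Z .
\end{equation}
In particular $\infn U\le Y/g$.

By \eqref{eq:loss}, each such $d$ has $d(\Delta)\le2$. Lemma \ref{lem:var} then gives $d(\sigma^2)\le\frac{21}2H$. By \eqref{eq:events} and Jensen's inequality, $X\le\sqrt{21}\,\alpha+\alpha^2\le5\alpha$.

By \eqref{eq:Ueq}, the function $|\xi|+|\zeta|+gH+Y$ is an upper bound for $U-PU$ on the pairs of $\pihat$ and for $PU-U$ on the pairs of $\pistar$. Its mean under $d$ is at most $2Y$. Applying \eqref{eq:totalvar} to $U$ or to $-U$ gives $d(\Var_P[U])\le12Y^2/g$. Hence
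\[
Z\le\sqrt{24\theta}\,Y+\theta Y+3\theta gH\le6\sqrt\theta\,Y\le Y/2 .
\]
It follows that $Y\le10\alpha+2gH$ and $Z\le60\alpha\sqrt\theta+gH$. Now \eqref{eq:sandwich} gives \eqref{eq:Ulow}.

Finally, average the equality case of \eqref{eq:Ueq} over $\mu$:
\[
\mu(\Delta)\le\mu(\xi)-g\mu(U)+Z+|\mu(PU-U)|\le\mu(\xi)-g\mu(U)+Z+2Yg'/g .
\]
This gives both \eqref{eq:gap} and $\mu(\Delta)\le4Y$.
\end{proof}

\begin{lem}\label{lem:connected}
Suppose that $\min\{D,\tstar\}\le T$ and $H\le T\le1/g$. Fix a state $s_0$. Outside a further event of probability at most $\delta/8$, the event of Lemma \ref{lem:linear} implies
\[
-gU(s)\le\ell(s_0)+C(\alpha\sqrt\theta+gT)\qquad\text{for all }s .
\]
\end{lem}

\begin{proof}
Suppose first that $\tstar\le T$. Any two rows of $P_{\pistar}^{\tstar}$ are within total variation distance $\frac12$. So any two rows of $P_{\pistar}^t$ are within $\ell_1$ distance $2\cdot2^{-\lfloor t/\tstar\rfloor}$. Summing over $t$ shows that $c=d_{s_0}-d_s$ has $\|c\|_1\le4gT$. Since $|c|\le\max\{d_{s_0},d_s\}$, Lemma \ref{lem:var} gives $\Psi(c)\le4gT\cdot\frac{13}4H$. Apply \eqref{eq:bern} with $z=L'$ for every $s$. We obtain
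\[
\ell(s)-\ell(s_0)\le\alpha\sqrt{26gT}+\alpha^2\le gT,
\]
and the claim follows from \eqref{eq:Ulow}.

Suppose instead that $D\le T$. Let $t(s)\in[0,T]$ be the least expected hitting time of $s_0$ from $s$. Choose a deterministic $\pi$ with $t=1+P_\pi t$ off $s_0$, and let $F=t-t^2/(4T)$. The map $z\mapsto z-z^2/(4T)$ has slope in $[\frac12,1]$ on $[0,T]$. Hence, off $s_0$,
\[
P_\pi F\le F-\tfrac12-\Var_{P_\pi}[t]/(4T),\qquad \Var_{P_\pi}[F]\le\Var_{P_\pi}[t].
\]
By Bernstein's inequality and the AM--GM inequality, with probability at least $1-\delta/8$,
\[
(\Phat_\pi-P_\pi)F\le\Var_{P_\pi}[t]/(4T)+3TL'/n
\]
at all these states. Since $TL'/n\le\theta$, we get $\Phat_\pi F\le F-\frac14$ off $s_0$. So the expected hitting time of $s_0$ under $\Phat_\pi$ is at most $4T$. It follows that $\Vhat(s)\ge(1-4gT)\Vhat(s_0)\ge\Vhat(s_0)-4T$. Thus $U(s)\ge U(s_0)-5T$, and we apply \eqref{eq:Ulow} at $s_0$.
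\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We treat the two classes together. For $\cM(H)$, set $B=S$, $T=H$ and $\bar\ell=\ell$. For $\cM(H,T)$, set $B=1$ and let $\bar\ell$ be the constant $\ell(s_0)$. We may assume $gT\le1$, since the losses are at most $1$. Let $\cN_0$ consist of one point mass at each state if $B=S$, and of a single point mass if $B=1$. For any distribution $\nu$ on pairs, $\nu(\bar\ell)=-d_\nu(\xi)$, where $d_\nu$ is a mixture of the $d_s$ determined by $\nu$. By Lemma \ref{lem:var}, $\Psi(d_\nu)\le H(\frac14+3gH)$.

Let $(x,y)$ attain the maximum in \eqref{eq:Lambda}. In the variables $(\sqrt x,\sqrt y)$, this maximizes a linear function under strictly feasible convex constraints. So there are multipliers $\lambda_0,\lambda_1,\lambda_2\ge0$, vanishing on the slack constraints, such that
\[
t_k:=k\lambda_k\sqrt y\quad\text{and}\quad t_k':=2\lambda_k\sqrt x\qquad\text{satisfy}\qquad\sum_kt_k=\sum_kt_k'=1 .
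\]
Consequently
\begin{equation}\label{eq:kkt}
\sum_k\lambda_kL_k=\sqrt x+\sqrt y=\sqrt{\Lambda_B},\qquad \lambda_k^2L_k=\lambda_k^2(2x+ky)\le\tfrac32 .
\end{equation}

Put $z_k=L_k+\log(8K)$, so that $|\cN_k|e^{-z_k}\le\delta/8$. Apply \eqref{eq:bern} to $c=t_k\nu-t_k'd_\nu$, a difference of two vectors with entries in $[0,1]$. With probability at least $1-3\delta/8$, for all $k$ and all $\nu\in\cN_k$,
\begin{equation}\label{eq:union}
t_k\nu(\xi)+t_k'\nu(\bar\ell)\le\sqrt{\frac{2z_k}{n}\Big(t_k^2\Psi(\nu)+t_k'^{\,2}\Psi(d_\nu)\Big)}+\frac{Hz_k}{n}.
\end{equation}
We work on this event, on that of Lemma \ref{lem:linear} and, if $B=1$, on that of Lemma \ref{lem:connected}. The total failure probability is at most $\delta$.

Let $\mu$ be as in Lemma \ref{lem:linear}, and put $\bar v=(1+2/K)v(\mu)$. For $k=1,2$, average \eqref{eq:union} over the random $\nu$ of Lemma \ref{lem:two}. For $k=0$ we have $t_0=0$, and we average over $\cN_0$ so that $\E\nu(\bar\ell)=\mu(\bar\ell)$. In each case
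\[
\E\big[t_k^2\Psi(\nu)+t_k'^{\,2}\Psi(d_\nu)\big]\le\lambda_k^2(2ky+4x)\bar v=2\bar v\lambda_k^2L_k .
\]
Use Jensen's inequality, sum over $k$, and apply \eqref{eq:kkt}:
\[
\mu(\xi)+\mu(\bar\ell)\le\sqrt{\frac{4\bar v}{n}}\sum_k\lambda_k\sqrt{L_kz_k}+C\alpha^2
\le\sqrt{\frac{4\bar v}{n}}\Big(\sqrt{\Lambda_B}+4\sqrt{\log(8K)}\Big)+C\alpha^2 .
\]
Lemma \ref{lem:linear} gives $\sqrt{4\bar v}\le\sqrt H\,(1+1/K)(1+C\alpha+CgH)$. We also have $\alpha\le C\sqrt{H\Lambda_B/n}$ and $\alpha(\alpha+gH)\le gH$. Combine these facts with \eqref{eq:gap}, and with \eqref{eq:Ulow} or Lemma \ref{lem:connected}. The result is
\[
\mu(\Delta)\le\bigg(1+C\sqrt\theta+C\sqrt{\frac{\log(2L)}{L}}+C\frac{g'}{g}\bigg)\sqrt{\frac{H\Lambda_B}{n}}+CgT .
\]

For the average reward, let $\mu$ be the Ces\`aro limiting distribution of $\pihat$ from $s$. Then $g'=0$ and $\rho^\star-\rho^{\pihat}(s)=\mu(\Delta)$. For the discounted claim, let $\mu$ be the $\gamma$-discounted occupancy measure of $\pihat$ from $s$, with $g'=1-\gamma$. Applying \eqref{eq:loss} to $\pihat$ and to a $\gamma$-optimal policy gives $(1-\gamma)(V^\star_\gamma-V^{\pihat}_\gamma)(s)\le\mu(\Delta)+2gH$. \qed

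\subsection{The Hard Instances}

In this subsection we assume \eqref{eq:regime}, and claims hold for all sufficiently late terms of the sequence. Fix $\eta\in(0,\frac12)$ and set
\[
\Delta_0=\frac{\eps}{1-\eta},\quad H_0=(1-2\Delta_0)H,\quad p=\frac1{2H_0},\quad p_0=(1-2\Delta_0)p,\quad p_1=(1+2\Delta_0)p .
\]
The construction has two more parameters, an integer $1\le J\le S/2$ and a number $\kappa\in(0,1)$.

Split the states into $2J$ groups of size at least $\lfloor S/(2J)\rfloor$, indexed by $(j,c)\in\{1,\dots,J\}\times\{0,1\}$. Arrange each group as a binary tree, filled level by level. Its depth is at most $\log_2S$, and at least half of its nodes are leaves. The trees $(j,0)$ and $(j,1)$ form \emph{block} $j$. At an internal node, each action has reward $\frac12$ and moves deterministically to a child. Every child is reached by some action.

The state-action pairs at the leaves are called \emph{arms}. Each tree has at least $M:=\max\{2,SA/(8J)\}$ arms. One of them is \emph{good} and the others are \emph{bad}. An arm of tree $(j,c)$ has reward $c$. It \emph{exits} with probability $p$ if it is good and $p_c$ if it is bad, and otherwise stays at its leaf. An exit leads to the root of $(j,1-c)$, with one exception. With probability $\kappa$, an exit from a good arm is \emph{redirected} to the root of $(j',1-c)$, where $j'$ is uniform on $\{1,\dots,J\}$. Only the positions of the good arms are unknown to the learner.

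Let $\widetilde h$ equal $cH_0$ on each tree $(j,c)$. A direct computation gives
\begin{equation}\label{eq:badarm}
r+P\widetilde h-\widetilde h=\tfrac12-\Delta_0\mathbb I\{\text{bad arm}\}.
\end{equation}

\begin{lem}\label{lem:instance}
Each instance is communicating and has $\rho^\star=\frac12$. The solution of \eqref{eq:bellman} is unique up to a shift and has span at most $H$. If $J=1$, then $D$ and $\tmix$ are at most $C_0H$ for an absolute constant $C_0$.
\end{lem}

\begin{proof}
The MDP is communicating because $\kappa>0$. In each tree, call the path from the root to the leaf of the good arm the good path. Set $h=cH_0$ on the good path of $(j,c)$. Elsewhere, set $h=H_0-H$ if $c=0$ and $h=H_0/(1+2\Delta_0)$ if $c=1$. These values are smaller than those on the good path of the same tree. Substitution shows that $h$ solves \eqref{eq:bellman} with $\rho^\star=\frac12$. Its span is at most $H$.

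Let $h'$ be another solution, and let $\pi$ and $\pi'$ be deterministic greedy policies for $h$ and $h'$. Their recurrent classes have gain $\frac12$, so by \eqref{eq:badarm} they use no bad arm. Because of the redirections, the only such class is the union of all good paths, where $\pi$ and $\pi'$ have the same transitions. The function $f=h'-h$ satisfies $P_\pi f\le f\le P_{\pi'}f$. Taking Ces\`aro limits bounds $f$ on both sides by its stationary mean on this class. So $f$ is constant.

Let $J=1$. Each exit takes expected time at most $1/p_0=2H$. Any state can be reached with at most two exits, so $D\le4H+3\log_2S\le5H$. Under a deterministic policy, let $z$ be the leaf reached from the root of $(1,0)$. From any state, its expected hitting time is also at most $5H$. So the chain hits $z$ by time $t=\lceil10H\rceil$ with probability at least $\frac12$. It then stays there until time $t$ with probability at least $(1-p)^t$, which is bounded below by a positive constant. Doeblin's condition gives $\tmix=O(H)$.
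\end{proof}

Next we show that a near-optimal policy points to a good arm in every block. For a policy $\pi$ and an arm $i$, let $w(i)$ be the probability that $i$ is the first arm played from the root of its tree. These weights sum to $1$ in each tree, and they can be computed from $\pi$ without knowing the good arms. Let $W_j$ be the larger of the weights of the two good arms of block $j$.

\begin{lem}\label{lem:weights}
\begin{enumerate}
\item[(a)] If $\rho^\pi(s)\ge\frac12-\eps$ for some $s$, then $W_j\ge\eta/(4J)$ for all $j$. If $\pi$ is also deterministic, then $W_j=1$ for all $j$.
\item[(b)] Suppose that $(1-\gamma)H=o(\eps)$ and $\kappa\le(1-\gamma)^2$. If $\infn{V^\star_\gamma-V^\pi_\gamma}\le\eps/(1-\gamma)$, then $W_j\ge\eta/4$ for all $j$.
\end{enumerate}
\end{lem}

\begin{proof}
In case (a), let $\mu$ be the Ces\`aro limiting distribution of $\pi$ from $s$, and put $\gamma=1$. In case (b), let $\mu$ be the $\gamma$-discounted occupancy measure of $\pi$ from a root of block $j$.

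A tree is entered only at its root. Let $F$ be the mass entering a given tree, including the initial mass in case (b). Its internal nodes have total mass at most $F\log_2S$. Consider an arm $i$ at a leaf of depth $m$, and let $\bar p\in[p_0,p_1]$ be the exit probability of this leaf under $\pi$. The balance equation at the leaf gives
\[
\mu(i)=\frac{F\gamma^mw(i)}{1-\gamma+\gamma\bar p}=(1+o(1))\frac{Fw(i)}{p},
\]
uniformly in $\pi$ and $i$. Since $p\log S\to0$, the arms have total mass $1-o(1)$. Moreover, the mass $G_j$ of the two good arms of block $j$ is at most $(1+o(1))W_j$.

In both cases $\mu(r)\ge\frac12-\eps-o(\eps)$. In case (b), this uses $(1-\gamma)V^\star_\gamma\ge\frac12-(1-\gamma)H$, which follows from \eqref{eq:loss}. Averaging \eqref{eq:badarm} over $\mu$ now shows that the bad arms have mass at most $1-\eta+o(1)$. So $G:=\sum_{j'}G_{j'}\ge\eta-o(1)$.

In case (a), the redirected flow that starts in block $j$ is $\kappa pG_j$, and the redirected flow that ends there is $\kappa pG/J$. These are equal by stationarity. So $G_j=G/J$ for every $j$, which gives the bound on $W_j$. For a deterministic policy, all weights are $0$ or $1$.

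In case (b), the mass outside block $j$ is at most $\kappa/(1-\gamma)=o(1)$. So $G_j\ge\eta-o(1)$.
\end{proof}

It remains to show that the good arms cannot be located. We need a standard moderate deviation estimate.

\begin{lem}\label{lem:binomial}
Let $N\sim\mathrm{Bin}(n,q_0)$. Suppose that $q_0\to0$, $q/q_0\to1$ and $E:=n(q-q_0)^2/(2q_0)\to\infty$. Then $N/n$ lies strictly beyond $q$, on the side away from $q_0$, with probability at least $e^{-(1+o(1))E}$.
\end{lem}

\begin{proof}
The assumptions imply $nq_0\to\infty$. Let $k$ be one of the first $\lceil\sqrt{nq_0}\rceil$ integers strictly beyond $nq$. Since $n|q-q_0|=\sqrt{2Enq_0}$, we have $|k-nq_0|=(1+o(1))n|q-q_0|$. A Taylor expansion of the binary relative entropy gives $n\,\mathrm{kl}(k/n,q_0)=(1+o(1))E$. By Stirling's formula, $\Pr(N=k)\ge(8k)^{-1/2}e^{-n\,\mathrm{kl}(k/n,q_0)}$. Sum over these $k$, each of which is $(1+o(1))nq_0$.
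\end{proof}

A \emph{list rule} of size $R$ maps the samples to a list of at most $R$ arms in each tree. It \emph{fails} if, in some block, both lists miss their good arm.

\begin{lem}\label{lem:lists}
Let $0\le x=O(L)$ and $y=\Theta(L)$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $y\le\log(M/R)+O(1)$ and $2x\le\log(J/\delta)+O(1)$;
\item[(ii)] $J=R=1$, $x=y\ge\log M$ and $4x\le\log(M^2/\delta)+O(1)$.
\end{enumerate}
Let $n=\lfloor(1-\eta)^4(\sqrt x+\sqrt y)^2H/\eps^2\rfloor$. If $\kappa>0$ is small enough, every list rule of size $R$ fails on some instance with probability greater than $\delta$.
\end{lem}

\begin{proof}
Place the good arms independently and uniformly in their trees. The law of the samples is within total variation distance $2Jn\kappa$ of its value at $\kappa=0$. So it suffices to show that the Bayes failure probability at $\kappa=0$ is strictly greater than $\delta$.

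At $\kappa=0$ the posterior is a product over trees. The posterior probability that an arm is good increases with its exit count when $c=0$, and decreases with it when $c=1$. The conditional failure probability is nonincreasing in the posterior mass of each list. Hence the Bayes rule lists the $R$ highest-ranked arms of each tree. Suppose that in each tree, with probability at least $f$, at least $R$ bad arms rank strictly above the good arm. By independence, the failure probability is then at least
\begin{equation}\label{eq:fail}
1-(1-f^2)^J\ge1-e^{-Jf^2}.
\end{equation}

To bound $f$, put
\[
I=\frac{n(p_c-p)^2}{2p}=\frac{n\Delta_0^2}{H_0}=(1+o(1))(1-\eta)^2(\sqrt x+\sqrt y)^2 .
\]
For a fixed $\beta<1$, let $q=p+\beta(p_c-p)$. Say that an arm \emph{passes} if its exit frequency is above $q$ when $c=0$, or below $q$ when $c=1$. An arm that passes ranks strictly above one that does not. By Lemma \ref{lem:binomial}, each bad arm passes with probability at least $e^{-(1-\beta)^2I-o(L)}$. If $\beta>0$, the good arm does not pass with probability at least $e^{-\beta^2I-o(L)}$. If $\beta<0$, this probability is $1-o(1)$ by Chebyshev's inequality.

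It suffices to treat subsequences along which $x/L\to x_0$ and $y/L\to y_0>0$.

Suppose $x_0=0$. Then (i) holds. Take $\beta=-\eta$, so that $(1-\beta)^2I=(1-\eta^2)^2y+o(L)$. The number of passing bad arms is binomial, and its mean divided by $R$ tends to infinity. So at least $R$ of them pass with probability $1-o(1)$. Thus $f\to1$, and the failure probability tends to $1$.

Suppose $x_0>0$. Take $\beta=\sqrt{x_0}/(\sqrt{x_0}+\sqrt{y_0})$. Then
\[
\beta^2I=(1-\eta)^2x+o(L),\qquad(1-\beta)^2I=(1-\eta)^2y+o(L).
\]
Under (i), at least $R$ bad arms again pass with probability $1-o(1)$. So we may take $f=e^{-(1-\eta)^2x-o(L)}$. Under (ii), some bad arm passes with probability at least $1-(1-e^{-y})^{M/2}\ge Me^{-y}/4$. So we may take $f=Me^{-y-(1-\eta)^2x-o(L)}$. In both cases $Jf^2/\delta\to\infty$. Since $\delta$ is bounded away from $1$, the bound \eqref{eq:fail} eventually exceeds $\delta$.
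\end{proof}

\subsection{Proofs of Theorems \ref{thm:span}, \ref{thm:mix} and \ref{thm:disc}}

Take $B=S$ and $T=H$ for Theorems \ref{thm:span} and \ref{thm:disc}, and take $B=1$ for Theorem \ref{thm:mix}. Fix $\eta\in(0,\frac12)$. We show that the sample complexity lies between $(1-\eta)^4-o(1)$ and $1+\eta+o(1)$ times $\Lambda_BH/\eps^2$. Since $\eta$ is arbitrary, the theorems follow.

\paragraph{Upper bounds.}
Let $n=\lceil(1+\eta)\Lambda_BH/\eps^2\rceil$. Then $\iota=\log(8SAn^2/\delta)=O(L+\log(H/\eps))$. Put $\gamma=1$ in the average-reward case, and let
\[
\omega=\max\Big\{\frac{T\iota}{n\eps},\ \frac{(1-\gamma)T}{\eps}\Big\}.
\]
The first term is $O\big(T\eps\log(H/\eps)/H\big)$, so our assumptions give $\omega\to0$. Run Algorithm \ref{alg:main} with $g=\sqrt\omega\,\eps/T$. Then $\theta$, $(1-\gamma)/g$ and $gT/\eps$ are all at most $\sqrt\omega$. By Theorem \ref{thm:upper}, with probability at least $1-\delta$, the loss is at most $\eps/\sqrt{1+\eta}+o(\eps)\le\eps$.

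\paragraph{Lower bounds.}
Let $(x,y)$ be the maximizer in Table \ref{tab:phases}, and let
\[
J=\max\{1,\lfloor SAe^{-y}/2\rfloor\}.
\]
In every row $y\ge\log A$, so $J\le S/2$. Also $x\le y=\Theta(L)$. If $B=1$, then $y\ge\log SA$ and $J=1$. By Lemma \ref{lem:instance}, the instances lie in the required classes.

In rows I--III we have $y\le\log SA$. Therefore $\log J=\log SA-y+O(1)$ and $\log M=y+O(1)$. The constraint $2x+y\le L$ then gives condition (i) of Lemma \ref{lem:lists} for every bounded $R$. In row IV, condition (ii) holds with $R=1$.

Suppose that an algorithm succeeds with at most $\lfloor(1-\eta)^4\Lambda_BH/\eps^2\rfloor$ samples per pair. From its output, form the list $\{i:w(i)\ge1/R\}$ in each tree. This list has at most $R$ elements. For deterministic average-reward policies, take $R=1$. For randomized policies in Theorem \ref{thm:mix}, where $J=1$, and for all policies in Theorem \ref{thm:disc}, take $R=\lceil4/\eta\rceil$. In these last two cases $\delta\ge(SA)^{-2}$, so one of rows I--III applies. By Lemma \ref{lem:weights}, for small $\kappa$ this list rule fails with probability at most $\delta$ on every instance. This contradicts Lemma \ref{lem:lists}. \qed

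\subsection{Proof of Proposition \ref{prop:rand}}

Take $J=\max\{1,\lfloor(SA)^{1/10}/2\rfloor\}$, which is at most $S/2$ because $A\le S^9$. By Lemma \ref{lem:weights}(a), an algorithm that returns an $\eps$-optimal randomized policy yields a list rule of size $R=\lceil4J/\eta\rceil$ that fails with probability at most $\delta$. Condition (i) of Lemma \ref{lem:lists} holds with $x=\frac1{20}\log SA$ and $y=\frac45\log SA$. For these values $(\sqrt x+\sqrt y)^2=\frac54\log SA$. Letting $\eta\to0$ completes the proof. \qed

\section{Conclusion}

We determined the exact asymptotic number of samples per state-action pair needed to learn a near-optimal deterministic policy under a span bound. The discounted reduction attains it, so in this model the guarantee of \cite{ZC23} can be improved to $\Lambda_SH/\eps^2$ and no further. The exact value shows a difference that order-wise bounds hide: a span bound alone requires up to $3/2$ times as many samples as a span bound with mixing.

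Our results leave three cases open. For randomized average-reward policies, we do not know where between $\frac54$ and $\frac32$ the constant lies. When $H=O(\log S)$, the time spent in the routing trees is no longer negligible, and the constant may be smaller. Finally, we have not considered learners that divide their samples unequally or adaptively among the pairs.

\end{document}
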